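\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\CLS}{\mathsf{CLS}}
\newcommand{\PLS}{\mathsf{PLS}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\NP}{\mathsf{NP}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\title{On the Complexity of Variational Inference\\ for Latent Dirichlet Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

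\begin{abstract}
Mean-field variational inference is a standard substitute for posterior computation in latent Dirichlet allocation (LDA). Hardness results are known for exact and maximum a posteriori inference in this model, but the complexity of the variational problem itself has remained undetermined. We determine it for a document with $N$ tokens, $K$ given topics and a fixed rational Dirichlet parameter $\alpha$. For every $\alpha<1/2$, we prove that finding \emph{any} fixed point of the coordinate ascent updates, to an accuracy specified in binary, is complete for $\CLS=\PPAD\cap\PLS$, even when $N=O(K)$. We also find the exact worst-case approximability of the evidence lower bound: an additive error of $(1/2-\alpha)K\log(1+N/K)+O(K)$ is achievable in polynomial time, and any improvement of the constant $1/2-\alpha$ is $\NP$-hard. Both results are sharp in $\alpha$, since coordinate ascent solves both problems in polynomial time when $\alpha\ge1/2$. The fixed point result rests on a new $\CLS$-hard system of cubic equations, which we realize by weakly coupling copies of a model tuned to a critical point. The same method applies to the mean-field equations of the Ising model.
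\end{abstract}

\section{Introduction}
Latent Dirichlet allocation (LDA, \cite{blei2003}) is among the most widely used latent variable models, and a principal application of variational inference (VI, \cite{hoffman2013,blei2017}). Its basic task is to infer the topic proportions of one document when the topics are given. Sontag and Roy \cite{sontag2011} proved that maximum a posteriori (MAP) estimation for this task is $\NP$-hard, and that so is posterior sampling when the Dirichlet parameter $\alpha$ is extremely small. Exact marginal inference is $\#\mathsf P$-hard \cite{maennel2020}, and maximum likelihood estimation of the topics is $\NP$-hard \cite{arora2012}. The usual response is to maximize the evidence lower bound (ELBO) over factorized distributions, using the coordinate ascent variational inference (CAVI) algorithm.

The results above do not say whether the substitute problem is any easier. The absence of guarantees on its solution quality and running time is pointed out in \cite{than2015}. For topic models, VI has been shown to succeed under structural assumptions and a suitable initialization \cite{awasthi2015}, and to be unstable in a high-dimensional regime \cite{ghorbani2019}. General rates for CAVI require log-concavity \cite{arnese2026,lavenant2024} or a bound on the interaction between blocks \cite{bhattacharya2023,caprio2026}. All of these works concern particular algorithms. They leave open how well the ELBO of LDA can be maximized in polynomial time, and whether one can even compute a stationary point efficiently.

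In this article, we answer both questions. Our first result is that for every rational $\alpha<1/2$, computing a fixed point of CAVI is $\CLS$-complete. It is therefore as hard as computing a stationary point of a general smooth function on a box. Our second result is that for the same range of $\alpha$, the best additive error achievable in polynomial time for the ELBO is $(1/2-\alpha)K\log(1+N/K)$ to leading order, unless $\mathsf P=\NP$. This error is attained by running CAVI with $\alpha$ replaced by $1/2$. A short contraction argument shows that both problems are easy for $\alpha\ge1/2$, so the classification is complete. To our knowledge, neither problem was previously known to be hard for any $\alpha$. The value $1/2$ has appeared before in other roles, as an offset between the variational and MAP updates \cite{asuncion2009} and in the asymptotic sparsity of variational solutions \cite{nakajima2014}.

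The main obstacle in the first result is the smoothness of the model. The $\CLS$-hardness proofs of \cite{babichenko2021,fearnley2023,fearnley2024} use boundary constraints or non-smooth gates. The CAVI map has neither: it is analytic, with a polynomially bounded Lipschitz constant. A reduction must moreover decode every fixed point, including saddle points. We first show that the equations $y_i^3+(Ay)_i=h_i$, with $A$ symmetric, are $\CLS$-hard. We then construct a document of constant length whose only fixed point has a cubic degeneracy. Weakly coupled copies of this document reproduce the hard equations and have no other fixed points.

Section~\ref{sec:background} introduces the model and the complexity results that we use. Section~\ref{sec:main} states the main theorems. Section~\ref{sec:critical} describes the cubic equations and the critical document, and Section~\ref{sec:ising} gives an extension to Ising models. The proofs are in Section~\ref{sec:proofs}, with two auxiliary lemmas in the appendix. Section~\ref{sec:discussion} discusses limitations and open questions.

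\section{Preliminary Background}\label{sec:background}
We fix notation, describe the variational problem, and state the two hardness results from which our reductions start.

\subsection{Notation}
Throughout, $\|\cdot\|$ is the maximum norm, $y^3$ is the coordinatewise cube of a vector $y$, and cube roots are real. The digamma function is $\psi=(\log\Gamma)'$. For nonnegative arrays $a,a'$ with equal sums, $D(a\,\|\,a')=\sum_j a_j\log(a_j/a'_j)$ is the Kullback--Leibler (KL) divergence. The parameter $\alpha>0$ is a fixed rational number, constants in $O(\cdot)$ may depend on it, and
\[
\delta:=1/2-\alpha .
\]
A real number or function is \emph{efficiently computable} if it can be evaluated to within $2^{-t}$ in time polynomial in $t$ and in the length of its rational argument.

\subsection{Latent Dirichlet allocation and the CAVI algorithm}
The topics $\beta_1,\dots,\beta_K$ are distributions on a vocabulary. A document $w=(w_1,\dots,w_N)$ is generated by drawing $\theta\sim\mathrm{Dir}(\alpha,\dots,\alpha)$ and then, independently for each token $i$, drawing $z_i\sim\theta$ and $w_i\sim\beta_{z_i}$. The posterior depends on the topics and the document only through the weights $b_{ik}=\beta_k(w_i)$.

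Our input is the rational $N\times K$ matrix $b$, which has no zero row. In particular, tokens are listed one by one, so that $N$ is at most the input length. Rescaling $b$ leaves the posterior unchanged. Hence any nonnegative matrix without zero rows is admissible: scale it so that its column sums are at most one, and put the remaining mass on a word that does not occur.

Let $\phi=(\phi_{ik})$ be a row-stochastic matrix, and let $n_k(\phi)=\sum_i\phi_{ik}$. The vector $n(\phi)$ lies in $\cS=\{n\in[0,N]^K:\sum_kn_k=N\}$. Mean-field VI approximates the posterior of $(\theta,z)$ by $\mathrm{Dir}(\alpha+n)\otimes\phi_1\otimes\dots\otimes\phi_N$. The optimal $n$ for a given $\phi$ is $n(\phi)$, so we may take $n\in\cS$. The ELBO of \cite{blei2003} is then
\begin{equation}\label{eq:elbo}
\cL(n,\phi)=c_0+\sum_{i,k}\phi_{ik}\log\frac{b_{ik}}{\phi_{ik}}
+\sum_k\Big[\log\Gamma(\alpha+n_k)+\big(n_k(\phi)-n_k\big)\psi(\alpha+n_k)\Big],
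\end{equation}
where $c_0=\log\Gamma(K\alpha)-K\log\Gamma(\alpha)-\log\Gamma(K\alpha+N)$. We write $\cL(\phi)=\cL(n(\phi),\phi)$ and $\cL^\star=\max_\phi\cL(\phi)$, adding a subscript $\alpha$ when needed. CAVI is the iteration $n^{(t+1)}=T(n^{(t)})$, where
\begin{equation}\label{eq:cavi}
T_k(n)=\sum_{i=1}^N\Phi_{ik}(n),\qquad
\Phi_{ik}(n)=\frac{b_{ik}\,e^{\psi(\alpha+n_k)}}{\sum_l b_{il}\,e^{\psi(\alpha+n_l)}} .
\end{equation}
On $[0,N]^K$ the map $T$ is efficiently computable and $2N\psi'(\alpha)$-Lipschitz. Thus polynomially many iterations can be carried out to exponential accuracy in polynomial time. The search problem that CAVI addresses is the following.

\medskip\noindent
\textsc{FixedPoint}$(\alpha)$: given $b$ and a rational $\eps>0$ in binary, find a rational $n\in[0,N]^K$ with $\|T(n)-n\|\le\eps$. We call such an $n$ an \emph{$\eps$-fixed point}.

\subsection{Continuous local search and vertex cover}
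The class $\CLS$ of continuous local search problems was introduced in \cite{daskalakis2011}. It equals $\PPAD\cap\PLS$ \cite{fearnley2023}, and its complete problems are believed not to have polynomial-time algorithms. A reduction between search problems maps instances to instances, and maps every solution back to a solution, both in polynomial time. We call a problem $\CLS$-complete if it reduces to and from the problem in Fact~\ref{fact:kkt}.

\begin{fact}[Fearnley, Goldberg, Hollender and Savani \cite{fearnley2024}]\label{fact:kkt}
The following problem is $\CLS$-complete. Given a quadratic polynomial $f$ with rational coefficients and a rational $\eps>0$ in binary, find an $\eps$-KKT point of $f$ on $[-1,1]^d$. This is a point $x\in[-1,1]^d$ such that, for all $i$,
\[
x_i>-1\ \Rightarrow\ \partial_if(x)\le\eps,\qquad x_i<1\ \Rightarrow\ \partial_if(x)\ge-\eps .
\]
\end{fact}

The original statement uses $[0,1]^d$, which is equivalent by an affine change of variables.

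\begin{fact}[Dinur, Guruswami, Khot and Regev \cite{dinur2005}]\label{fact:vc}
Fix an integer $r\ge3$ and $\xi>0$. Given an $r$-uniform hypergraph with vertex weights summing to one, it is $\NP$-hard to distinguish the case that some vertex cover has weight at most $1/(r-1)+\xi$ from the case that every vertex cover has weight at least $1-\xi$.
\end{fact}

\section{Complexity analysis}\label{sec:main}
Section~\ref{sec:prelim} records two identities and disposes of the range $\alpha\ge1/2$. Sections~\ref{sec:fixed} and~\ref{sec:global} contain our main results, which concern $\alpha<1/2$.

\subsection{Preliminaries}\label{sec:prelim}
For $n,n'\in\cS$, define
\[
\ell(n)=\cL(n,\Phi(n)),\qquad
B(n',n)=\sum_k\int_{n_k}^{n'_k}(n'_k-s)\,\psi'(\alpha+s)\,ds .
\]
The quantity $B(n',n)$ is the KL divergence from $\mathrm{Dir}(\alpha+n)$ to $\mathrm{Dir}(\alpha+n')$. Directly from \eqref{eq:elbo},
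\begin{equation}\label{eq:two}
\cL(n,\phi)=\ell(n)-D\big(\phi\,\|\,\Phi(n)\big)=\cL(\phi)-B\big(n(\phi),n\big).
\end{equation}
Taking $\phi=\Phi(n)$ and using $\psi'(s)\ge1/s$, we get
\begin{equation}\label{eq:ascent}
\ell(T(n))\ \ge\ \cL(\Phi(n))\ =\ \ell(n)+B(T(n),n)\ \ge\ \ell(n)+\frac{\|T(n)-n\|^2}{2(N+\alpha)} .
\end{equation}
In particular $\max_{\cS}\ell=\cL^\star$, and every maximizer $n^\star$ of $\ell$ is a fixed point of $T$.

\begin{proposition}\label{prop:easy}
Let $\alpha\ge1/2$ and $\kappa=N\psi'(N+\alpha)$. Then $\kappa\le1-1/(70N^2)$, and for every $n\in\cS$,
\begin{equation}\label{eq:contract}
\cL^\star-\ell(n)+D\big(n^\star\,\|\,T(n)\big)\le\kappa\,D(n^\star\,\|\,n).
\end{equation}
Consequently, for $\eps\in(0,1/2]$, CAVI started at $n^{(0)}_k=N/K$ reaches an $\eps$-fixed point $n$ with $\cL(\Phi(n))\ge\cL^\star-\eps$ within $O(N^2\log(NK/\eps))$ iterations.
\end{proposition}

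The proof uses two observations of Bhattacharya, Pati and Yang \cite{bhattacharya2023}. One half-step of two-block CAVI does not increase the KL divergence to the optimum, provided the order of the arguments is reversed, and it is enough that the other half-step contracts. The corresponding argument for maximum likelihood mixture weights goes back to Csisz\'ar and Tusn\'ady \cite{csiszar1984}.

\subsection{Fixed points}\label{sec:fixed}
Below $1/2$, the conclusion of Proposition~\ref{prop:easy} is out of reach for any algorithm, unless all of $\CLS$ can be solved in polynomial time. This holds even if we ask nothing about the value of the ELBO.

\begin{theorem}[Complexity of fixed points]\label{thm:cls}
For every rational $\alpha\in(0,1/2)$, the problem \textup{\textsc{FixedPoint}}$(\alpha)$ is $\CLS$-complete. It remains so on instances with $N\le C_\alpha K$, where $C_\alpha$ depends only on $\alpha$.
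\end{theorem}

\begin{remark}\label{rem:fptas}
The theorem concerns the dependence on $\log(1/\eps)$, as any such result must. Indeed,
\[
\ell(n)=c_0+\sum_i\log\sum_kb_{ik}e^{\psi(\alpha+n_k)}+\sum_k\big[\log\Gamma(\alpha+n_k)-n_k\psi(\alpha+n_k)\big]
\]
has partial derivatives $\psi'(\alpha+n_k)(T_k(n)-n_k)=O(N)$, so it varies by $O(N^2)$ over $\cS$. By \eqref{eq:ascent}, CAVI finds an $\eps$-fixed point in $O(N^3/\eps^2)$ iterations for every $\alpha>0$.
\end{remark}

\subsection{Global optimum}\label{sec:global}
The next result shows that global optimization is hard at a far coarser scale, and it identifies that scale.

\begin{theorem}[Approximability of the ELBO]\label{thm:approx}
Let $\alpha\in(0,1/2)$ be rational.
\begin{itemize}
\item[(a)] Running CAVI with Dirichlet parameter $1/2$ produces, in polynomial time, a matrix $\hat\phi$ with
\[
\cL_\alpha(\hat\phi)\ge\cL^\star_\alpha-(1/2-\alpha)\,K\log(1+N/K)-K\log(1/\alpha).
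\]
\item[(b)] For all constants $\eta\in(0,1)$ and $C>0$, it is $\NP$-hard to compute an interval that contains $\cL_\alpha^\star$ and has length
\[
(1-\eta)(1/2-\alpha)\,K\log(1+N/K)+CK .
\]
Hence it is also $\NP$-hard to find a $\phi$ whose ELBO is within this distance of $\cL^\star_\alpha$.
\end{itemize}
\end{theorem}

\begin{remark}
Covering problems also underlie the reductions of \cite{sontag2011}. What is new in part (b) is that it applies to the variational objective and yields the optimal constant. In the worst case, no efficient algorithm gains anything at leading order from knowing the true value of $\alpha$.
\end{remark}

\section{Hardness at a critical point}\label{sec:critical}
This section presents the ingredients of Theorem~\ref{thm:cls}. Those in Section~\ref{sec:cubic} do not involve LDA.

\subsection{A hard system of cubic equations}\label{sec:cubic}
\noindent\textsc{Cubic}: given a symmetric matrix $A\in\Q^{d\times d}$ with nonnegative off-diagonal entries, a vector $h\in\Q^d$ and a rational $\eps>0$ in binary, find $y\in\Q^d$ with $\|y^3+Ay-h\|\le\eps$.

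\medskip
A solution exists because $y^3+Ay-h$ is the gradient of a coercive polynomial.

\begin{theorem}[Cubic equations]\label{thm:cubic}
\textup{\textsc{Cubic}} is $\CLS$-hard.
\end{theorem}

The proof first replaces each box constraint in Fact~\ref{fact:kkt} by a chain of repeated squarings. Such chains are familiar from examples with large \L ojasiewicz exponents \cite{kollar1999}; the point here is that they create no spurious critical points. It then removes the three-variable products with auxiliary variables, in the spirit of perturbation gadgets \cite{kempe2006}.

The problem \textsc{Cubic} is useful because it can be shrunk into an arbitrarily small neighborhood of the origin, where Taylor remainders are negligible.

\begin{lemma}[Rescaling]\label{lem:scale}
Let $\Lambda\ge1$ bound $|h_i|$ and $\sum_j|A_{ij}|$ for all $i$. Let $C\ge1$ and $0<\sigma\le1/(C\Lambda)$. If $u\in\R^d$ satisfies $\|u\|\le1/(2C)$ and
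\begin{equation}\label{eq:normal}
\|u^3+\sigma^2Au-\sigma^3h\|\le C\big(\|u\|^4+\Lambda^2\sigma^4\big),
\end{equation}
then $y=u/\sigma$ satisfies $\|y\|\le3\sqrt\Lambda$ and $\|y^3+Ay-h\|\le82\,C\Lambda^2\sigma$.
\end{lemma}

\subsection{A critical document}
Fix positive integers $m,M$, and put $L=mM$. For real parameters $p=(\rho,\tau)$, put $\chi=(1+1/\rho-\tau/L)^{-1}$. Consider the following document with $2L+2$ tokens and topics $0,1,\dots,m+1$. We call topic $0$ the \emph{hub} and the first token the \emph{anchor}.
\[
\begin{array}{l|c|l}
\text{number of tokens}&\text{weight on the hub}&\text{other nonzero weight}\\ \hline
1\ \text{(the anchor)}&1&\text{none}\\
1&0&1\text{ on topic }1\\
L&\chi&1\text{ on topic }1\\
M,\ \text{for each }j=2,\dots,m+1&\chi/(m\rho)&1\text{ on topic }j
\end{array}
\]
For large $M$, the repeated tokens tie all the topic counts to that of the hub. Along the one remaining direction, topics $0$ and $1$ contribute concave terms to the ELBO. The other $m$ topics contribute terms proportional to $\delta$, which are convex when $\alpha<1/2$. We tune $p$ so that the curvatures cancel at the fixed point.

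Write $G(n;p)=T(n)-n$ for this document, with coordinates $G_0,\dots,G_{m+1}$.

\begin{proposition}[Critical document]\label{prop:critical}
For every rational $\alpha\in(0,1/2)$, there are $m$, $M$ and $p^\star$, with $\rho^\star>0$ and $\chi>0$, such that the following hold.
\begin{itemize}
\item[(i)] $G(\,\cdot\,;p^\star)$ has exactly one zero $n^\star$ in $[0,\infty)^{m+2}$.
\item[(ii)] At $(n^\star;p^\star)$, the Jacobian of $(G_1,\dots,G_{m+1})$ with respect to $(n_1,\dots,n_{m+1})$ is invertible.
\item[(iii)] Put $u=\psi(\alpha+n_0)-\psi(\alpha+n_0^\star)$. Let $\cR(u;p)$ be the value of $G_0$ after $G_1=\dots=G_{m+1}=0$ has been solved locally for $n_1,\dots,n_{m+1}$. There are $\omega>0$ and linearly independent $\mathsf a,\mathsf b\in\R^2$ such that, near $(0;p^\star)$,
\begin{equation}\label{eq:cusp}
\cR(u;p)=-\omega u^3+\langle\mathsf a,p-p^\star\rangle+u\,\langle\mathsf b,p-p^\star\rangle+O\big(u^4+\|p-p^\star\|^2\big).
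\end{equation}
\item[(iv)] The constants $p^\star,n_0^\star,\omega,\mathsf a,\mathsf b$ are efficiently computable.
\end{itemize}
\end{proposition}

In the language of bifurcation theory \cite{golubitsky1985}, \eqref{eq:cusp} is an unfolded cusp. The global statement (i) is what lets us decode every fixed point in the reduction.

\section{Beyond topic models}\label{sec:ising}
Theorem~\ref{thm:cubic} and Lemma~\ref{lem:scale} can be combined with other critical models. For the Ising model $\pi(s)\propto\exp(s'Js/2+g's)$ on $\{\pm1\}^d$, with $J$ symmetric and zero on the diagonal, the mean-field equations are $u=\tanh(Ju+g)$. Fix $\gamma\in(0,1)$. If $\max_i\sum_j|J_{ij}|\le1-\gamma$, the right side is a contraction, and $O(\gamma^{-1}\log(1/\eps))$ iterations solve the equations to accuracy $\eps$. Two spins with coupling one form a critical model \cite{plummer2020}, which leads to the following converse.

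\begin{corollary}[Ising mean-field equations]\label{cor:ising}
For every fixed $\gamma>0$, given rational $J$, $g$ and $\eps>0$ with $\max_i\sum_j|J_{ij}|\le1+\gamma$, it is $\CLS$-hard to find $u\in[-1,1]^d$ with $\|u-\tanh(Ju+g)\|\le\eps$.
\end{corollary}

\section{Proofs of main results}\label{sec:proofs}
We prove Proposition~\ref{prop:easy} first, then Theorem~\ref{thm:cls} together with its ingredients, and finally Theorem~\ref{thm:approx} and Corollary~\ref{cor:ising}.

\subsection{Proof of Proposition \ref{prop:easy}}
Let $\phi^\star=\Phi(n^\star)$, so that $n(\phi^\star)=n^\star$ and $\cL(\phi^\star)=\cL^\star$. Equation \eqref{eq:two} with $\phi=\phi^\star$ gives
\[
\cL^\star-\ell(n)+D\big(\phi^\star\,\|\,\Phi(n)\big)=B(n^\star,n).
\]
The log-sum inequality, applied to each column, gives $D(\phi^\star\,\|\,\Phi(n))\ge D(n^\star\,\|\,T(n))$. Lemma~\ref{lem:digamma}(a) gives the bound on $\kappa$, and shows that $\psi'(\alpha+s)\le\kappa/s$ on $(0,N]$. Therefore
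\[
B(n^\star,n)\le\kappa\sum_k\int_{n_k}^{n_k^\star}\frac{n_k^\star-s}{s}\,ds=\kappa\,D(n^\star\,\|\,n),
\]
which proves \eqref{eq:contract}. Since $D(n^\star\,\|\,n^{(0)})\le N\log K$, both $D(n^\star\,\|\,n^{(t)})$ and $\cL^\star-\ell(n^{(t)})$ are at most $\kappa^tN\log K$. Pinsker's inequality gives $\|n^{(t)}-n^\star\|^2\le2N^2\kappa^t\log K$. The last claim follows, because $\cL(\Phi(n))\ge\ell(n)$. \qed

\subsection{Proof of Theorem \ref{thm:cubic}}
Let $(f,\eps)$ be an instance of the problem in Fact~\ref{fact:kkt}. After rescaling, we may assume that $\eps\le1$ and that the absolute values of the coefficients of each $\partial_if$ sum to at most one. Then $\partial_if$ is $1$-Lipschitz and $|\partial_if(x)|\le\max(1,\|x\|)$.

\medskip\noindent{\bf Step 1: removing the constraints.}
Put $\xi=\eps/2$ and $\mu=\xi/3$. Choose an integer $H\ge1$ of order $\log(1/\xi)$ with $2^He^{-\xi2^H}\le\xi^2/6$, and put $\eta=16^{-H}\xi^2/12$. Introduce variables $z_{i,0},\dots,z_{i,H}$ for each $i$, write $x_i=z_{i,0}$, and set $z_{i,H+1}=0$. Define
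\[
W(z)=\mu f(x)+\frac14\sum_{i}\sum_{k=0}^{H}\big(z_{i,k}^2-z_{i,k+1}\big)^2 .
\]
We show that every $z$ with $\|\nabla W(z)\|\le\eta$ yields an $\eps$-KKT point of $f$. Fix $i$, drop it from the notation for $z$, and put $r_k=z_k^2-z_{k+1}$. The gradient condition reads
\begin{equation}\label{eq:chain}
|\mu\,\partial_if(x)+x_ir_0|\le\eta,\qquad |2z_kr_k-r_{k-1}|\le2\eta\quad(1\le k\le H).
\end{equation}

\emph{(1) All coordinates lie in $[-2,2]$.} Let $Z$ be the largest absolute value of any $z_{i,k}$, and suppose that $Z\ge2$. Applying \eqref{eq:chain} at a coordinate attaining $Z$ gives $Z^3\le\frac32Z^2+\frac12Z+\eta$, which is false.

\emph{(2) With $\zeta=4^H\eta$, we have $r_0\ge-\zeta$, and $|z_k|\le z_{k-1}^2+\zeta$ for $1\le k\le H$.} Define $\zeta_H=0$ and $\zeta_{k-1}=4\zeta_k+2\eta$, so that every $\zeta_k\le\zeta$. We prove $r_k\ge-\zeta_k$ by backward induction, starting from $r_H=z_H^2\ge0$. If $z_k\ge0$, then $r_{k-1}\ge2z_kr_k-2\eta\ge-\zeta_{k-1}$, and hence $z_k\le z_{k-1}^2+\zeta$. If $z_k<0$, then
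\[
0<|z_k|\le r_{k-1}\le2z_kr_k+2\eta\le\zeta_{k-1}.
\]
Both assertions hold in either case.

\emph{(3) We have $|x_i|\le1+\xi$.} Otherwise \eqref{eq:chain} gives $|r_0|\le2\mu+\eta\le\xi$. Whenever $|z_k|\ge1+\xi$ and $|r_k|\le\xi$, we have $z_{k+1}=z_k^2-r_k\ge1+\xi$. If $k<H$, we then also have $|r_{k+1}|\le(|r_k|+2\eta)/2\le\xi$. By induction $z_{H+1}\ge1+\xi$, which contradicts $z_{H+1}=0$.

\emph{(4) If $|x_i|\le1-\xi$, then $|\partial_if(x)|\le\xi$.} Since $\zeta\le\xi/2$ and $\xi\le1/2$, claim (2) gives $|z_k|\le1-\xi$ for all $k$. Squaring is increasing and $2$-Lipschitz on $[0,1]$, so (2) also gives $|z_k|\le|x_i|^{2^k}+(2^k-1)\zeta$. Thus $r_H\le|z_H|\le e^{-\xi2^H}+2^H\zeta$. By \eqref{eq:chain}, $|r_{k-1}|+2\eta\le2(|r_k|+2\eta)$. Therefore
\[
\mu|\partial_if(x)|\le|r_0|+\eta\le2^H(r_H+2\eta)\le\xi^2/6+2\cdot16^H\eta=\mu\xi .
\]

Now set $\hat x_i=x_i$ if $|x_i|\le1-\xi$, and $\hat x_i=\operatorname{sign}(x_i)$ otherwise. By (3), $\|\hat x-x\|\le\xi$. In the second case, \eqref{eq:chain}, (1) and (2) give
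\[
\mu\,\hat x_i\,\partial_if(x)\le\eta-|x_i|r_0\le\eta+2\zeta\le\mu\xi .
\]
Together with (4) and the Lipschitz bound, this shows that $\hat x$ is a $2\xi$-KKT point, as required.

\medskip\noindent{\bf Step 2: removing the cubic terms.}
Rename the variables of $W$ as $y$. Then $W(y)=\frac14\sum_iy_i^4+P(y)$, where $P$ has degree three and each of its cubic monomials has the form $s^2t$. Since
\[
6s^2t=(2s+t)^3-2(s+t)^3+t^3-6s^3,
\]
we can write, up to an additive constant,
\[
P(y)=-\frac1{27}\sum_jg_j\,\langle a_j,y\rangle^3+\frac12y'Qy+\langle q,y\rangle,
\]
with $Q$ symmetric, rational $g_j\ne0$ and entrywise nonnegative rational vectors $a_j$. By adding and subtracting $(\sum_iy_i)^3$ as two separate terms, we may assume that $a_1$ is the all-ones vector and $g_1=27$.

For a positive integer $R$, introduce one variable $v_j$ for each $j$, and consider the system
\begin{align}
v_j^3+g_j^2R^5\langle a_j,y\rangle-g_j^3R^9&=0,\label{eq:aux}\\
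y^3+Qy+q+\sum_j\Big[g_j^2R^5v_j-g_j^3R^8+\tfrac13g_j^2R^4\langle a_j,y\rangle\Big]a_j&=0.\label{eq:mainvar}
\end{align}
Its linear part in $(y,v)$ is symmetric. Because of the term $j=1$, all off-diagonal entries are nonnegative as soon as $R^4\ge\max|Q_{il}|$. The system is then an instance of \textsc{Cubic}.

Let $(y,v)$ solve it to accuracy $\eta'$, and put $s_j=\langle a_j,y\rangle/(g_jR^4)$. From \eqref{eq:aux} and the inequality $|s-t|^3\le4|s^3-t^3|$,
\[
\big|v_j-g_jR^3(1-s_j)^{1/3}\big|\le(4\eta')^{1/3}.
\]
There is an absolute constant $C_0$ such that
\[
\big|(1-s)^{1/3}-1+s/3+s^2/9\big|\le C_0|s|^3\qquad\text{for all }s\in\R .
\]
For $|s|\le1/2$ this is Taylor's theorem, and for $|s|\ge1/2$ each term on the left is $O(|s|^3)$. The bracket in \eqref{eq:mainvar} is within $g_j^2R^5(4\eta')^{1/3}$ of $g_j^3R^8[(1-s_j)^{1/3}-1+s_j/3]$. The latter is within $C_0R^{-4}|\langle a_j,y\rangle|^3$ of $-g_j\langle a_j,y\rangle^2/9$, which is the coefficient of $a_j$ in $\nabla P(y)$.

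Choose $\Lambda\ge1$ of polynomial bit length, and independent of $R$, that bounds $\max|Q_{il}|$, $\sum_jg_j^2\|a_j\|_1$ and $C_0\sum_j\|a_j\|_1^4$, and such that $\|\nabla P(y)\|\le\Lambda\max(1,\|y\|^2)$ for all $y$. We have shown that
\[
\|\nabla W(y)\|\le\eta'+\Lambda R^5(4\eta')^{1/3}+\Lambda R^{-4}\|y\|^3 .
\]
Choose $R$ with $\Lambda R^{-4}(4\Lambda)^3\le\eta/2$, which also ensures $R^4\ge\Lambda$. Then choose $\eta'$ so that the first two terms sum to at most $\eta/2$. Both choices have polynomial bit length. Since $\nabla W=y^3+\nabla P$, we obtain
\[
\|y\|^3-\Lambda\max(1,\|y\|^2)\le\tfrac12+\tfrac12\|y\|^3,
\]
and so $\|y\|\le4\Lambda$. Hence $\|\nabla W(y)\|\le\eta$, and Step 1 applies. \qed

\subsection{Proof of Lemma \ref{lem:scale}}
Let $t=\|u\|/\sigma$. Since $C\|u\|^4\le\|u\|^3/2$ and $C\Lambda\sigma\le1$, inequality \eqref{eq:normal} gives $t^3\le2\Lambda t+4\Lambda$. As $\Lambda\ge1$, this forces $t\le3\sqrt\Lambda$. Dividing \eqref{eq:normal} by $\sigma^3$ gives $\|y^3+Ay-h\|\le C\sigma(t^4+\Lambda^2)\le82\,C\Lambda^2\sigma$. \qed

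\subsection{Proof of Proposition \ref{prop:critical}}
Put $x_k=e^{\psi(\alpha+n_k)}$. Then $n_k=x_k+\nu(x_k)$, where
\begin{equation}\label{eq:nu}
\nu(x)=\psi^{-1}(\log x)-\alpha-x .
\end{equation}
By Lemma~\ref{lem:digamma}, $-\alpha<\nu<\delta$, so $|\nu|<1/2$. Moreover, $t\mapsto\nu(Mt)$ converges to the constant $\delta$ as $M\to\infty$, with all derivatives, on compact subsets of $(0,\infty)$. Since $n_k\ge0$, we have $x_k\ge\underline x:=e^{\psi(\alpha)}$. Put $\lambda=1+1/(2\underline x)$, so that $n_k\le\lambda x_k$.

\medskip\noindent{\bf Step 1: the equations.}
Use the scaled variables $v=\chi x_0/L$, $t_1=x_1/L$, and $t_j=x_j/M$ for $j\ge2$. By \eqref{eq:cavi},
\begin{gather*}
G_0=1+\frac{Lv}{v+t_1}+\sum_{j\ge2}\frac{Mv/\rho}{v/\rho+t_j}-x_0-\nu(x_0),\\
G_1=1+\frac{x_1}{v+t_1}-x_1-\nu(x_1),\qquad
G_j=\frac{x_j}{v/\rho+t_j}-x_j-\nu(x_j)\quad(j\ge2).
\end{gather*}
Thus the equations $G_1=\dots=G_{m+1}=0$ say that
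\begin{equation}\label{eq:leaves}
v+t_1=\frac{x_1}{x_1+\nu(x_1)-1},\qquad \frac v\rho+t_j=\frac{x_j}{x_j+\nu(x_j)}\quad(j\ge2),
\end{equation}
where the denominators are positive. Substitute these relations and $x_0=Lv(1+1/\rho)-\tau v$ into $G_0$. The terms of order $L$ cancel, leaving $G_0=vF$ with
\begin{equation}\label{eq:F}
F=\tau+\frac{1-\nu(x_0)}{v}-\frac{1-\nu(x_1)}{t_1}+\frac1\rho\sum_{j\ge2}\frac{\nu(x_j)}{t_j}.
\end{equation}

\medskip\noindent{\bf Step 2: the limiting equation.}
For $v\in(0,1)$ and $\rho>1$, define
\[
F_\infty(v;p)=\tau+\frac{1-\delta}{v}-\frac{1-\delta}{1-v}+\frac{m\delta}{\rho-v}.
\]
Then $\partial_vF_\infty=(m\delta-U_\rho(v))/(\rho-v)^2$, where
\[
U_\rho(v)=(1-\delta)\Big[\Big(\frac\rho v-1\Big)^2+\Big(1+\frac{\rho-1}{1-v}\Big)^2\Big].
\]
The two functions being squared are positive and have positive second derivatives. Hence $U_\rho''>0$. Also, $U_\rho$ tends to infinity at both ends of $(0,1)$. Its minimum value is continuous in $\rho$ and tends to infinity with $\rho$.

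Because $\delta>0$, we can fix $m$ with $m\delta>\min U_{7\lambda}$. There is then $\rho_\infty>7\lambda$ with $\min U_{\rho_\infty}=m\delta$. Let $v_\infty$ be the minimizer, and choose $\tau_\infty$ so that $F_\infty(v_\infty;p_\infty)=0$, where $p_\infty=(\rho_\infty,\tau_\infty)$. The function $F_\infty(\,\cdot\,;p_\infty)$ is strictly decreasing, so $v_\infty$ is its only zero. At $(v_\infty;p_\infty)$, with subscripts denoting derivatives of $F=F_\infty$,
\begin{equation}\label{eq:nondeg}
F=F_v=F_{vv}=0,\qquad F_{vvv}<0,\qquad
\det\begin{pmatrix}F_\rho&F_\tau\\F_{v\rho}&F_{v\tau}\end{pmatrix}\ne0 .
\end{equation}
The last condition holds because $F_\tau=1$, $F_{v\tau}=0$ and $F_{v\rho}=-2m\delta/(\rho-v)^3$. By \eqref{eq:nondeg}, the map $(v,p)\mapsto(F,F_v,F_{vv})$ has an invertible Jacobian at this zero.

\medskip\noindent{\bf Step 3: locating all fixed points.}
Let $\mathcal P$ be a compact neighborhood of $p_\infty$ on which $\rho\ge6\lambda$. In this step, $M$ is large, and constants do not depend on $M$ or on $p\in\mathcal P$. Consider any nonnegative zero of $G(\,\cdot\,;p)$.

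We have $0<\chi\le1$ and $x_k<\alpha+n_k$. Also, $n_k$ is at most the number of tokens with positive weight on topic $k$. Hence $v\le3$ and $t_k\le2$ for $k\ge1$. For $j\ge2$, equation \eqref{eq:leaves} gives
\[
t_j\ge\frac1\lambda-\frac3\rho\ge\frac1{2\lambda}.
\]
The last term of \eqref{eq:F} is therefore bounded. Since $F=0$, the two fractions $(1-\nu(x_0))/v$ and $(1-\nu(x_1))/t_1$ differ by a bounded amount. Their numerators lie in $(1/2,3/2)$. By \eqref{eq:leaves}, $v+t_1>1$, so one of the fractions is at most $3$. Thus both are bounded, which means that $v$ and $t_1$ are bounded away from zero. Now \eqref{eq:leaves} gives $v+t_1=1+O(1/M)$.

We conclude that for some $c\in(0,1/2)$, every zero satisfies $v\in I:=[c,1-c]$ and $t_k\in[c,2]$ for all $k\ge1$. We decrease $c$, if necessary, so that $v_\infty$ is interior to $I$.

\medskip\noindent{\bf Step 4: finite $M$.}
The right sides of \eqref{eq:leaves}, as functions of $t_1$ and $t_j$ on $[c/2,2]$, converge to $1$ with all derivatives. So for large $M$ and $(v,p)\in I\times\mathcal P$, each equation has exactly one solution in $[c/2,2]$, and this solution is simple. The solutions converge to $t_1=1-v$ and $t_j=1-v/\rho$ with all derivatives. Substituting them into \eqref{eq:F} defines a function $F_M(v;p)$, which converges to $F_\infty$ with all derivatives on $I\times\mathcal P$. By Step 3, the zeros of $G(\,\cdot\,;p)$ correspond exactly to the zeros of $F_M(\,\cdot\,;p)$ in $I$.

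A zero with an invertible Jacobian persists under $C^1$-small perturbations. So for large $M$ there are points $(v_M,p_M)\to(v_\infty,p_\infty)$ at which $F_M$ satisfies \eqref{eq:nondeg}. On a fixed small interval around $v_\infty$, the third derivative of $F_M(\,\cdot\,;p_M)$ is negative. By Taylor's theorem, $v_M$ is the only zero in that interval. On the rest of $I$, $|F_\infty(\,\cdot\,;p_\infty)|$ is bounded below, so there is no zero when $M$ is large. Fix such an $M$ and put $p^\star=p_M$. This proves (i).

For $k\ge1$, the function $G_k$ depends only on $n_0$, $n_k$ and $p$. Near $n^\star$, it is a nonvanishing multiple of the difference between the two sides of the corresponding equation in \eqref{eq:leaves}. The solutions of these equations are simple, which proves (ii).

For (iii), we have $\cR(u;p)=vF_M(v;p)$ with $v=\chi(p)\,x_0^\star e^u/L$, where $x_0^\star=e^{\psi(\alpha+n_0^\star)}$. Using $F=F_v=F_{vv}=0$ for $F=F_M$, the chain rule at $(0;p^\star)$ gives
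\begin{gather*}
\cR=\cR_u=\cR_{uu}=0,\qquad \cR_{uuu}=v^4F_{vvv},\\
\nabla_p\cR=v\nabla_pF,\qquad\nabla_p\cR_u=v\nabla_pF+v^2\nabla_pF_v .
\end{gather*}
Set $\omega=-\cR_{uuu}/6$, $\mathsf a=\nabla_p\cR$ and $\mathsf b=\nabla_p\cR_u$. By \eqref{eq:nondeg}, $\omega>0$ and $\mathsf a,\mathsf b$ are independent. Taylor's theorem gives \eqref{eq:cusp}, since $u^2\|p-p^\star\|\le u^4+\|p-p^\star\|^2$.

Finally, Lemma~\ref{lem:compute} shows in turn that $\psi^{-1}$, the solutions of \eqref{eq:leaves}, and $F_M$ are efficiently computable, with their derivatives, near the relevant points. Applying it to $(F,F_v,F_{vv})$ shows that $(v_M,p_M)$ is efficiently computable. This gives (iv). \qed

\subsection{Proof of Theorem \ref{thm:cls}}
\noindent{\bf Hardness.}
Let $(A,h,\eps)$ be an instance of \textsc{Cubic} in dimension $d$, and let $\Lambda$ be as in Lemma~\ref{lem:scale}. Let $\sigma>0$ be a small rational number, to be fixed at the end. All implied constants below depend only on $\alpha$.

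Form one document from $d$ copies of the critical document, on disjoint sets of topics. Copy $i$ uses the parameters $p_i$ determined by
\begin{equation}\label{eq:tune}
\langle\mathsf a,p_i-p^\star\rangle=\omega\sigma^3h_i,\qquad
\langle\mathsf b,p_i-p^\star\rangle=-\omega\sigma^2\sum_{j=1}^dA_{ij}.
\end{equation}
Thus $\|p_i-p^\star\|=O(\Lambda\sigma^2)$. Couple the copies by giving the anchor of copy $i$ the additional weight
\[
e_{ij}=\omega\sigma^2A_{ij}/2\ \ge0
\]
on the hub of copy $j$, for every $j\ne i$, and put $e_{ii}=0$. Using Proposition~\ref{prop:critical}(iv), round the $p_i$ and $e_{ij}$ to rationals with error at most $\sigma^4/d$, keeping $(e_{ij})$ symmetric and nonnegative. The resulting matrix $b$ is rational, with $K=(m+2)d$ and $N=(2L+2)d$.

Let $n$ be any $\sigma^4$-fixed point. Denote its restriction to copy $i$ by $n^i$, and put $u_i=\psi(\alpha+n^i_0)-\psi(\alpha+n_0^\star)$. The coupling changes only how the anchors are shared among the hubs. Hence
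\begin{equation}\label{eq:coupled}
|G_k(n^i;p_i)|\le\sigma^4\quad(k\ge1),\qquad|G_0(n^i;p_i)+\Xi_i|\le\sigma^4,
\end{equation}
where
\[
\Xi_i=\frac1{1+S_i}-1+\sum_j\frac{e_{ij}\exp(u_i-u_j)}{1+S_j},\qquad S_i=\sum_je_{ij}\exp(u_j-u_i).
\]

We first show that each $n^i$ is close to $n^\star$. Since $n\in[0,N]^K$, we have $\exp(u_i-u_j)\le(N+1)/\underline x=O(d)$. So $|\Xi_i|=O(d\Lambda\sigma^2)$, and therefore $\|G(n^i;p_i)\|=O(d\Lambda\sigma^2)$. Once this residual is at most one, $n^i$ lies in the fixed compact set $[0,2L+3]^{m+2}$. By Proposition~\ref{prop:critical}(i) and continuity, for every neighborhood $\mathcal U$ of $n^\star$ there is a constant $c(\mathcal U)>0$ such that
\begin{equation}\label{eq:localize}
d\Lambda\sigma^2\le c(\mathcal U)\quad\Longrightarrow\quad n^i\in\mathcal U\ \text{ for all }i.
\end{equation}

Fix a small neighborhood $\mathcal U_0$ of $n^\star$ on which the implicit function theorem and \eqref{eq:cusp} apply, and suppose that every $n^i$ lies in $\mathcal U_0$. By Proposition~\ref{prop:critical}(ii) and \eqref{eq:coupled}, $G_0(n^i;p_i)=\cR(u_i;p_i)+O(\sigma^4)$. By \eqref{eq:cusp} and \eqref{eq:tune},
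\[
\cR(u_i;p_i)=-\omega u_i^3+\omega\sigma^3h_i-\omega\sigma^2u_i\sum_jA_{ij}+O\big(\|u\|^4+\Lambda^2\sigma^4\big).
\]
Now $u$ is bounded, so $S_i=O(\Lambda\sigma^2)$, and
\begin{align*}
\Xi_i&=2\sum_je_{ij}\sinh(u_i-u_j)+O(\Lambda^2\sigma^4)\\
&=\omega\sigma^2\sum_jA_{ij}(u_i-u_j)+O\big(\|u\|^4+\Lambda^2\sigma^4\big).
\end{align*}
In the second line we used $\Lambda\sigma^2\|u\|^2\le\|u\|^4+\Lambda^2\sigma^4$. The rounding errors are absorbed in the remainders. Adding the two expansions and using \eqref{eq:coupled}, we obtain \eqref{eq:normal} with a constant $C\ge1$ that depends only on $\alpha$.

Choose a neighborhood $\mathcal U\subseteq\mathcal U_0$ on which $|u_i|\le1/(2C)$. Then choose $\sigma$, of polynomial bit length, such that
\[
d\Lambda\sigma^2\le c(\mathcal U),\qquad C\Lambda\sigma\le1,\qquad82\,C\Lambda^2\sigma\le\eps/2 .
\]
By \eqref{eq:localize} and Lemma~\ref{lem:scale}, the vector $y=u/\sigma$ has norm at most $3\sqrt\Lambda$ and residual at most $\eps/2$. A rational approximation with residual at most $\eps$ can be computed from $n$ in polynomial time. Hardness now follows from Theorem~\ref{thm:cubic}.

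\medskip\noindent{\bf Membership.}
The map $T:\cS\to\cS$ is efficiently computable and has a polynomial Lipschitz constant. Finding an $\eps$-fixed point of such a map is in $\PPAD$ \cite[Proposition 2.2]{etessami2010}.

For $\PLS$, use the points of a fine rational grid in $\cS$ as states. The value of a state $n$ is a rational approximation of $\ell(n)$, and its only neighbor is a grid point close to $T(n)$. By Remark~\ref{rem:fptas}, $\ell$ has a polynomial Lipschitz constant. So with polynomially many bits, the errors in comparing two values total less than $\eps^2/(2(N+\alpha))$. By \eqref{eq:ascent}, every local optimum is then an $\eps$-fixed point.

Thus the problem reduces to the task of solving either one of a given $\PPAD$ instance and a given $\PLS$ instance. That task lies in $\PPAD\cap\PLS=\CLS$ \cite{fearnley2023}. \qed

\subsection{Proof of Theorem \ref{thm:approx}}
\noindent{\bf Part (a).}
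Let
\[
g(s)=\log\Gamma(1/2+s)-\log\Gamma(\alpha+s)=\int_\alpha^{1/2}\psi(a+s)\,da .
\]
This function is increasing and concave, and $g(s)\le\delta\log(1+s)$. Since $\Gamma(\alpha)\le1/\alpha$ and $\log\sqrt\pi>1/2$, we also have $g(0)\ge1/2-\log(1/\alpha)$. By \eqref{eq:elbo},
\[
\cL_\alpha(\phi)=\cL_{1/2}(\phi)-\sum_kg(n_k(\phi))+\text{constant},
\]
and the sum lies between $Kg(0)$ and $Kg(N/K)$. Proposition~\ref{prop:easy} produces $\hat\phi$ with $\cL_{1/2}(\hat\phi)\ge\cL^\star_{1/2}-1/2$ in polynomial time. Hence
\[
\cL_\alpha^\star-\cL_\alpha(\hat\phi)\le\tfrac12+Kg(N/K)-Kg(0)\le\delta K\log(1+N/K)+K\log(1/\alpha).
\]

\medskip\noindent{\bf Part (b).}
We first rewrite the objective. Suppose that word $w$ occurs $c_w$ times. By concavity of entropy, we may restrict to $\phi$ whose rows agree on tokens of the same word. Let $n_{wk}$ be the total mass that these tokens give to topic $k$, so that $\sum_kn_{wk}=c_w$ and $n_k=\sum_wn_{wk}$. Stirling's formula gives, uniformly in $s\ge0$,
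\[
\log\Gamma(\alpha+s)=s\log s-s-\delta\log(1+s)+O(1).
\]
Substituting into \eqref{eq:elbo}, we obtain
\begin{equation}\label{eq:energy}
\cL^\star=c_1-\min\cE+O(K),\qquad
\cE=\sum_kn_k\,D\Big(\frac{n_{\cdot k}}{n_k}\,\Big\|\,\beta_k\Big)+\delta\sum_k\log(1+n_k).
\end{equation}
Here $c_1=c_0-N+\sum_wc_w\log c_w$ is efficiently computable, and topics with $n_k=0$ contribute zero.

Fix a small $\xi\in(0,1/3]$ and an integer $r$ with $1/(r-1)\le\xi$. Let $(V,E)$ be a hypergraph as in Fact~\ref{fact:vc}, with weights $a_v$. Put
\[
S=|V|+|E|,\qquad m=\lceil S/\xi\rceil,\qquad m_v=\lfloor a_vm\rfloor+1 .
\]
Create $m_v$ words belonging to each vertex $v$, each occurring $M$ times. Create one word for each edge, occurring $(r-1)M$ times. Each word has a \emph{leaf} topic, which is the point mass at that word. Each vertex $v$ has a topic, also denoted by $v$, which is uniform on the words of $v$ and of the edges containing $v$. Then $m\le K\le m+2S\le(1+2\xi)m$. Take $M=K^{\lceil1/\xi\rceil}$, so that $N\le rKM$ is polynomial. We may assume that $K$ exceeds any given constant, since smaller instances can be solved directly.

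Suppose first that some cover has weight at most $2\xi$. Let each vertex outside the cover take mass $M$ from every word in the support of its topic. Give all remaining mass to the leaves. This is feasible, because an edge has at most $r-1$ vertices outside the cover. All divergences in \eqref{eq:energy} vanish, and at most $2\xi m+2S\le4\xi m$ topics have $n_k>0$. Hence
\begin{equation}\label{eq:yes}
\min\cE\le4\xi\,\delta m\log(1+N).
\end{equation}

Suppose next that every cover has weight at least $1-\xi$. We claim that
\begin{equation}\label{eq:no}
\min\cE\ge(1-\xi)\,\delta m\log\frac M{2r}.
\end{equation}
It suffices to consider allocations with $\cE\le K\log M$. Let $w,w'$ be two words in the support of topic $v$. Since $\beta_v$ is uniform, Pinsker's inequality gives
\[
(n_{wv}-n_{w'v})^2\le2n_v\,\cE\le2rK^2M\log M\le\Big(\frac M{2r}\Big)^2,
\]
where the last step holds for large $K$ because $M\ge K^3$. Each edge $e$ contains a vertex $v$ with $n_{ev}\le(1-1/r)M$. Such a vertex takes at most $(1-1/(2r))M$ from each of its own $m_v$ words. The leaves of these words therefore have mass at least $M/(2r)$. These vertices form a cover, so there are at least $(1-\xi)m$ such leaves. This proves \eqref{eq:no}.

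For large $K$, we have $\log(1+N)\le(1+2\xi)\log M$ and $\log(M/(2r))\ge(1-\xi)\log M$. By \eqref{eq:energy}--\eqref{eq:no}, the possible values of $\cL^\star-c_1$ in the two cases are separated by at least
\[
\Big[\frac{(1-\xi)^2}{(1+2\xi)^2}-4\xi\Big]\delta K\log(1+N)-O(K).
\]
Choose $\xi$ so that the bracket exceeds $1-\eta/2$. For large $K$, the separation then exceeds the interval length in the theorem, so such an interval distinguishes the two cases. The statement about $\phi$ follows by evaluating $\cL_\alpha(\phi)$ to constant accuracy and increasing $C$. \qed

\subsection{Proof of Corollary \ref{cor:ising}}
Given an instance of \textsc{Cubic}, let $\Lambda$ be as in Lemma~\ref{lem:scale}. Use two spins $i,i'$ for each coordinate, and set
\[
J_{ii'}=1-\sigma^2A_{ii}/3,\qquad J_{ij}=-2\sigma^2A_{ij}/3\quad(j\ne i),\qquad g_i=2\sigma^3h_i/3 .
\]
All other couplings and fields are zero. The absolute row sums are at most $1+\Lambda\sigma^2$. Eliminating $u_{i'}$ from a solution of accuracy $\sigma^4$ gives
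\[
u_i=\tanh\big(J_{ii'}\tanh(J_{ii'}u_i)+s_i\big)+O(\sigma^4),\qquad s_i=g_i+\sum_{j\ne i}J_{ij}u_j=O(\Lambda\sigma^2),
\]
where the sum runs over unprimed spins. So $u_i-\tanh(\tanh u_i)=O(\Lambda\sigma^2)$. The left side vanishes only at zero, so $\|u\|$ is below any given constant once $\Lambda\sigma^2$ is small enough. Near $(u,J,s)=(0,1,0)$,
\[
\tanh\big(J\tanh(Ju)+s\big)=u+2(J-1)u+s-\tfrac23u^3+O\big(u^4+(J-1)^2+s^2\big).
\]
Substituting gives \eqref{eq:normal} for the unprimed spins, with an absolute constant $C$. For a sufficiently small $\sigma$ of polynomial bit length, Lemma~\ref{lem:scale} and Theorem~\ref{thm:cubic} complete the proof. \qed

\section{Discussion}\label{sec:discussion}
We have classified mean-field inference for a single LDA document according to the Dirichlet parameter. For $\alpha\ge1/2$, CAVI is a polynomial-time algorithm. For $\alpha<1/2$, which includes the sparse priors common in practice, computing a fixed point is $\CLS$-complete, and replacing $\alpha$ by $1/2$ is an optimal way to approximate the ELBO to leading order.

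These are worst-case statements. The instances in Theorem~\ref{thm:cls} are finely tuned, and their fixed points are exponentially close to one another. We do not know whether it is hard to come within constant distance of an exact fixed point. The lower bound in Theorem~\ref{thm:approx} uses documents with $N$ a large power of $K$, and the best achievable error for bounded $N/K$ remains open. Neither theorem applies to documents drawn from the model.

The fixed point reduction needs only a component with a unique, cubically degenerate fixed point, two tuning parameters, and weak couplings of one sign. It would be interesting to find such components for collapsed variational inference and for the Bethe approximation.

\newpage
\appendix
\begin{center}{\bf\Large Appendix}\end{center}

\section{Some auxiliary results}
We use the standard facts that $\psi$ is an increasing concave bijection from $(0,\infty)$ to $\R$, with $\psi(s)<\log s$ and $\psi'(s)>1/s$. By the recurrence for $\Gamma$ and Stirling's series, $\log\Gamma$ and each of its derivatives are efficiently computable on $[a,\infty)$ for every fixed $a>0$.

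\begin{lemma}\label{lem:digamma}
\textup{(a)} For $\alpha\ge1/2$, the function $s\mapsto s\psi'(\alpha+s)$ is increasing on $(0,\infty)$, and $N\psi'(\alpha+N)\le1-1/(70N^2)$ for $N\ge1$.

\noindent\textup{(b)} The function $\nu$ in \eqref{eq:nu} satisfies $-\alpha<\nu<\delta$.

\noindent\textup{(c)} As $M\to\infty$, the function $t\mapsto\nu(Mt)$ converges to $\delta$, with all derivatives, uniformly on compact subsets of $(0,\infty)$.
\end{lemma}

\begin{proof}
(a) Let $X$ be a standard exponential random variable, and let $\varphi(t)=(t/2)/\sinh(t/2)$. The integral representation of $\psi'$ gives, for $x>0$,
\[
x\,\psi'(x+1/2)=x\int_0^\infty e^{-xt}\varphi(t)\,dt=\mathbb E\,\varphi(X/x).
\]
The function $\varphi$ is decreasing, and $\varphi(t)\le(1+t^2/24)^{-1}$. So the left side is increasing in $x$ and less than one. With $x=s+\alpha-1/2$, the ratio $s/x$ is nondecreasing in $s$, which proves the first claim. Restricting to the event $X\ge1$ gives
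\[
1-N\psi'(N+\alpha)\ge1-N\psi'(N+1/2)\ge\frac{1}{e\,(24N^2+1)}\ge\frac1{70N^2}.
\]

(b) By the first display, $\psi(x+1/2)-\log x$ is strictly decreasing. It tends to zero, so it is positive. Hence $s-1/2<e^{\psi(s)}<s$ for all $s>0$. The claim follows from $\nu(e^{\psi(s)})=s-e^{\psi(s)}-\alpha$.

(c) The expansion $e^{\psi(s)}=s-1/2+O(1/|s|)$ holds uniformly in a complex sector around the positive axis. By Cauchy's estimates, $Mt-e^{\psi(Mt)}$ converges to $1/2$ with all derivatives in $t$, locally uniformly. Thus $t\mapsto e^{\psi(Mt)}/M$ converges to the identity in the same sense, and so does its inverse $\iota_M$. The claim follows from $\nu(Mt)=M\iota_M(t)-e^{\psi(M\iota_M(t))}-\alpha$.
\end{proof}

\begin{lemma}\label{lem:compute}
Let $f(z,p)$ be a fixed smooth map such that $f$ and each of its derivatives are efficiently computable near $(z^\star,p^\star)$. Suppose that $f(z^\star,p^\star)=0$ and that $\partial_zf(z^\star,p^\star)$ is invertible. Then the implicit function $z(p)$ and each of its derivatives are efficiently computable near $p^\star$. In particular, if there is no parameter $p$, then $z^\star$ is efficiently computable.
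\end{lemma}

\begin{proof}
Fix a rational matrix $Y$ close to $\partial_zf(z^\star,p^\star)^{-1}$. For $p$ near $p^\star$, the map $z\mapsto z-Yf(z,p)$ sends a fixed small ball around $z^\star$ into a smaller concentric ball, and it contracts distances by a factor of $1/2$. Starting from a fixed rational point of the ball, $O(t)$ iterations with $O(t)$ bits of accuracy give $z(p)$ to within $2^{-t}$. The derivatives of $z(p)$ are rational functions of derivatives of $f$, whose denominators are powers of $\det\partial_zf$.
\end{proof}

\end{document}
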